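# The Price of Not Revisiting Old Tasks: Limits for ELLA-Style Lifelong Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifelong learner ELLA computes each task's code once and afterwards improves old tasks only through a shared library. We determine what any learner of this form can achieve, even with unlimited memory and computation. For i.i.d. tasks and an unknown horizon, the best worst-case expected gap to the global optimum of ELLA's objective after $T$ tasks is $(\log T)^{-1+o(1)}$, unless regularization makes the zero library always optimal. This holds for every library size, and even if a bounded number of old codes may be rewritten at each step. With $O(T^a)$ rewrites per step, $0<a<1/2$, the optimal rate is $T^{-a}/\log T$. For noiseless tasks with possibly singular Hessians and a shared $k$-dimensional subspace in dimension $d\ge2k$, the logarithmic barrier applies to prediction loss with $2k-1$ library components and disappears with $2k$. Finally, suppose tasks sharing one direction arrive in an arbitrary fixed order. A randomized learner with $K$ components can fit them exactly at all times, rewriting each code at most $r$ times, if and only if $d<\binom{K+r+1}{K}$.

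## 1. Introduction

A lifelong learner must be ready to solve any task it has seen, at a time it cannot predict, without continually retraining on its whole history. ELLA (Ruvolo & Eaton, 2013) approaches this goal by writing each task model as a shared library times a task-specific code. It refines the library after every task but leaves old codes alone. Its authors prove that the cost of the stale codes vanishes and that the library approaches the stationary set of the expected objective. They also report accuracy close to that of batch multi-task learning.

These guarantees give no rate, and they do not imply closeness to the batch optimum. The zero library, which is always a local minimum, satisfies them too. One would like a guarantee of global optimality at a polynomial rate, perhaps through a better library update or by replaying a few old tasks per step.

In this paper, we show that no such guarantee holds uniformly over task distributions. Two good libraries can be separated by a barrier that cannot be crossed while old codes keep working. A learner may have to choose a side before the data reveal which is better, and a later crossing damages a constant fraction of its tasks. Without a known horizon, it can only spread this damage over time at random. This gives matching bounds for ELLA's objective, and a sharp threshold in library size for noiseless tasks. For tasks that share one direction and arrive in arbitrary order, we also find the precise trade-off between library size and rewrites needed for exact fit. The upper bounds for i.i.d. tasks use global batch optimization, so they establish tightness but not computational efficiency.

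## 2. Related Work

ELLA combines the task model of Kumar & Daumé III (2012) with the online dictionary learning of Mairal et al. (2009). Lyu (2022) proved polynomial rates for this family of methods under suitable averaging weights, but those rates concern stationarity. The regret bounds of Alquier et al. (2017) score each task under the library in force when it arrives. Balcan et al. (2015), Cao et al. (2022) and Wang et al. (2025) study sample complexity, and Chen et al. (2022) prove memory lower bounds. Our learners receive each task's loss exactly and may store everything.

The closest work is by Peng & Risteski (2022), who also freeze task heads while updating shared features. They give an algorithm for realizable linear features with isotropic inputs, and an impossibility result for proper learning of *nonlinear* features on a constructed task sequence. Our lower bounds hold for *linear* features, extend to i.i.d. tasks, allow extra components and rewrites, and come with matching upper bounds. Irrevocable codes also appear, with different objectives, in online PCA (Boutsidis et al., 2015) and online matrix factorization (Nikolov et al., 2026).

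Several of our tools are borrowed. Lemma 1 uses Le Cam's two-point method. The random grid in Lemma 2 resembles the lazy algorithm of Kalai & Vempala (2005). That doubling the width connects solutions is familiar from mode connectivity (Kuditipudi et al., 2019), and migrating between two copies is global rebuilding (Overmars, 1983). The schedule and recurrence in Proposition 3 are those of the binomial transform of Bentley & Saxe (1980). What is new there is that arbitrary refinement of a real-valued library cannot beat that schedule.

## 3. Approach

We first define the learners and the rates to be compared. We then prove a general lower bound and a general upper bound, apply both in two i.i.d. settings, and end with arbitrary task order.

Matrices and vectors are bold, $\mathbf e_i$ is a standard basis vector, and the superscript $(t)$ refers to task $t$. Constants may depend on the learner and on all fixed parameters, but not on time or on the task distribution. All minimizers are chosen measurably.

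### 3.1. The Lifelong Learning Problem with Revisits

As in ELLA, task $t$ is a pair $(\boldsymbol\theta^{(t)},\mathbf D^{(t)})$ with $\mathbf D^{(t)}\succeq0$. A model $\mathbf w\in\mathbb R^d$ has loss

$$q_t(\mathbf w)=(\boldsymbol\theta^{(t)}-\mathbf w)^\top\mathbf D^{(t)}(\boldsymbol\theta^{(t)}-\mathbf w).$$

After $T$ tasks, a learner of *width* $K$ holds a library $\mathbf L_T\in\mathbb R^{d\times K}$ and codes $\mathbf s^{(1)}_T,\dots,\mathbf s^{(T)}_T\in\mathbb R^K$. Its model for task $t$ is $\mathbf L_T\mathbf s_T^{(t)}$. The library and codes are arbitrary measurable functions of the first $T$ tasks and an independent random seed. The learner is not told when it will be evaluated.

The learner *revisits* task $t<T$ at step $T$ if $\mathbf s_T^{(t)}\neq\mathbf s_{T-1}^{(t)}$. In the setting of its convergence analysis, ELLA makes no revisits. Changes to the library are never restricted.

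The learner's cost and the batch objective are

$$\hat g_T=\lambda\|\mathbf L_T\|_F^2+\frac1T\sum_{t\le T}\Big(q_t(\mathbf L_T\mathbf s_T^{(t)})+\mu\|\mathbf s_T^{(t)}\|_1\Big),$$

$$g_T(\mathbf L)=\lambda\|\mathbf L\|_F^2+\frac1T\sum_{t\le T}\min_{\mathbf s}\Big(q_t(\mathbf L\mathbf s)+\mu\|\mathbf s\|_1\Big).$$

### 3.2. Assumptions and Rates

We consider two i.i.d. settings, each with a nonnegative error $X_T$. In both, $0\preceq\mathbf D^{(t)}\preceq\mathbf I$.

**A.** (ELLA's objective.) We have $\|\boldsymbol\theta^{(t)}\|\le R$, where $\lambda,\mu>0$ and $R^4>4\lambda\mu^2$. The error is $X_T=\hat g_T-\min_{\mathbf L}g_T(\mathbf L)$.

**B.** (Noiseless tasks.) An unknown $k$-dimensional subspace almost surely contains, for each task, a zero-loss model of norm at most 1. The error is $X_T=\frac1T\sum_{t\le T}q_t(\mathbf L_T\mathbf s_T^{(t)})$. A batch optimum of width $k$ has zero error.

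Fix $0\le a<1$. A learner is *$a$-limited* if, for some constant $m\ge1$, it makes at most $mT^a$ revisits at step $T$, for every $T$ and on every run.

A *rate* is a function $\varepsilon(T)=T^{-a}\pi(T)$, where $\pi:[1,\infty)\to(0,\infty)$ is nonincreasing and tends to zero. It is *regular* if $\sqrt x\,\pi(x)$ is eventually nondecreasing. It is *attainable* if some $a$-limited learner has $\sup_P\mathbb E_PX_T=O(\varepsilon(T))$, where $P$ ranges over the distributions that the setting allows.

Attainability is governed by the condition

$$\liminf_{U\to\infty}\int_{\varepsilon(U)^{-b}}^{U}\pi(x)\,\frac{dx}{x}>0,\tag{$C_b$}$$

with the integral read as zero if its limits are reversed. Section 4 evaluates this condition for specific rates.

### 3.3. General Lower and Upper Bounds

**Lemma 1:** Fix an $a$-limited learner, and assign each library a *side*, $+$ or $-$. Suppose there are allowed distributions $P_\delta^\pm$ for all small $\delta>0$, and constants $C$, $b\ge1$ and $0<\eta\le1$, with the following properties.

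1. There are events $G_T$ with $\Pr(G_T^c)\le C(\mathbb EX_T+e^{-\eta T})$ under each $P^\pm_\delta$. If $T\le T'\le2T$, both $G_T$ and $G_{T'}$ hold, and at most $\eta T$ revisits occur in steps $T+1,\dots,T'$, then $\mathbf L_T$ and $\mathbf L_{T'}$ have the same side.
2. For $S\le\eta\delta^{-b}$, the laws of the first $S$ tasks under $P_\delta^+$ and $P_\delta^-$ are within $1/4$ in total variation.
3. Under $P_\delta^\pm$, the probability that $\mathbf L_U$ has the *wrong* side $\mp$ is at most $C\big(\mathbb EX_U/\delta+1/(U\delta^b)\big)$.

If the learner attains $\varepsilon$, then $(C_b)$ holds.

**Proof:** Let $U$ be large. Put $V=\min\{\varepsilon(U)^{-b},U\}$ and $\delta=AV^{-1/b}$. By property 3, a large constant $A\ge1$ makes the side of $\mathbf L_U$ wrong with probability at most $1/8$ under both distributions.

Put $S=\lfloor\eta\delta^{-b}\rfloor$. Then $S\le V$, $S\to\infty$, and $V/S$ is bounded. By property 2, under one of the two distributions the side of $\mathbf L_S$ is wrong with probability at least $3/8$. Under that distribution, $\mathbf L_S$ and $\mathbf L_U$ have different sides with probability at least $1/4$.

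Let $\beta=\eta/(4m)$, and define checkpoints

$$T_0=S,\qquad T_{i+1}=\min\{U,\;T_i+\lceil\beta T_i^{1-a}\rceil\},$$

ending at $T_n=U$. For large $S$ we have $T_{i+1}\le2T_i$. The number of revisits between consecutive checkpoints is at most $2\beta T_i^{1-a}\,m(2T_i)^a\le\eta T_i$. By property 1, a change of side requires some $G_{T_i}$ to fail. Hence, for a constant $C'$,

$$\frac14\le C'\sum_{i=0}^n\varepsilon(T_i)+o(1).$$

The first and last summands are $o(1)$. For $0<i<n$,

$$\int_{T_{i-1}}^{T_i}\pi(x)\frac{dx}{x}\ge\pi(T_i)\frac{\beta T_{i-1}^{1-a}}{T_i}\ge\frac\beta2\,\varepsilon(T_i).$$

Thus $\int_S^U\pi(x)\,dx/x$ is bounded away from zero. The part from $S$ to $V$ is at most $\pi(S)\log(V/S)=o(1)$. So the part from $V$ to $U$ is also bounded away from zero. This forces $V=\varepsilon(U)^{-b}$ for large $U$, and proves $(C_b)$. ■

For the converse, a *batch rule* computes a library $\hat{\mathbf L}_n$ from the first $n$ tasks and specifies how to code any task against it.

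**Lemma 2:** Suppose a batch rule has two properties.

1. Each task's contribution to $TX_T$ stays uniformly bounded when its code is computed against one of the rule's libraries and used with another.
2. For all $n\le T$, using $\hat{\mathbf L}_n$ and coding all $T$ tasks against it gives expected error $O(n^{-1/b})$.

Then every regular rate satisfying $(C_b)$ is attainable. If $a=0$, no revisits are needed.

**Proof:** Let $H(x)=\int_1^x\pi(y)\,dy/y$, and let $\kappa>0$ be smaller than the limit inferior in $(C_b)$. Draw $\xi$ uniformly from $[0,\kappa)$. *Restart* at step 1, and at each step $n\ge2$ for which $(H(n-1),H(n)]$ meets $\xi+\kappa\mathbb Z$. Then

$$\Pr(\text{restart at }n)\le\frac{\pi(n-1)}{\kappa(n-1)}.\tag{1}$$

A restart at step $n$ installs $\hat{\mathbf L}_n$ and marks all earlier codes as stale. New tasks are coded against the current library. If $a>0$, each step $t$ also recodes up to $\lceil t^a\rceil$ stale tasks.

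Let $N$ be the last restart up to time $T$. It is independent of the tasks. For large $T$, $(C_b)$ gives $H(T)-H(\varepsilon(T)^{-b})>\kappa$, so $N\ge\varepsilon(T)^{-b}$. The expected error is therefore $O(\varepsilon(T))$ plus a constant times the expected fraction of stale codes.

Regularity gives $\pi(n)=O(\pi(T)\sqrt{T/n})$ for $n\le T$. If $a=0$, the stale fraction is at most $N/T$, and (1) gives

$$\mathbb EN\le1+\frac2\kappa\sum_{n<T}\pi(n)=O(T\pi(T)).$$

If $a>0$, stale codes remain only when $N>T-T^{1-a}$. By (1), this has probability $O(T^{-a}\pi(T))$. ■

### 3.4. Limits for ELLA's Objective

**Proposition 1:** In setting A, for any $d,K\ge1$:

A. Every attainable rate satisfies $(C_2)$.

B. Every regular rate satisfying $(C_2)$ is attainable, without revisits if $a=0$.

**Proof:** For part (A), put $p_*=4\lambda\mu^2/R^4\in(0,1)$. Under $P_\delta^\pm$, every task has $\mathbf D=\mathbf I$. With probability $p_*\pm\delta$ a task is *active*, with $\boldsymbol\theta=R\mathbf e_1$. Otherwise $\boldsymbol\theta=\mathbf 0$. For $x,u\ge0$, define

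$$F_p(x,u)=\lambda x^2+p\big[(R-xu)_+^2+\mu u\big].$$

Let $\hat p$ be the fraction of active tasks at time $T$. Write $x=\|\mathbf L_T\|_F$ and $u_t=\|\mathbf s_T^{(t)}\|_1$, so that $\|\mathbf L_T\mathbf s_T^{(t)}\|\le xu_t$. For $\hat p>0$, a minimizer of $F_{\hat p}$ has $xu\le R$, and its value is achieved by a library with at most one nonzero entry. Hence

$$X_T\ge\frac1{\hat pT}\sum_{t\text{ active}}\big(F_{\hat p}(x,u_t)-\min F_{\hat p}\big).\tag{2}$$

We first find the minimizers of $F_{p_*}$. For $xu\le R$, write $xu=Ry^3/2$. The AM–GM inequality for the three terms $\lambda x^2$, $p_*\mu u/2$, $p_*\mu u/2$ gives $\lambda x^2+p_*\mu u\ge\frac34p_*R^2y^2$. Therefore

$$F_{p_*}(x,u)-p_*R^2\ge\tfrac14p_*R^2\,y^2(y-1)^2(y^2+2y+3).\tag{3}$$

Equality holds exactly when $\lambda x^2=p_*\mu u/2$. So the minimum is $p_*R^2$, attained at exactly two points: $(0,0)$ and a point $(x_*,u_*)$ with positive coordinates.

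Put $x_0=\min\{x_*/2,\ \mu/(2R)\}$. A library has side $+$ if its Frobenius norm exceeds $x_0$, and side $-$ otherwise. We check the properties in Lemma 1 with $b=2$.

*Property 1.* There is $\gamma\in(0,p_*/2)$ such that

$$|p-p_*|\le\gamma\ \text{ and }\ F_p(x,u)\le\min F_p+\gamma\quad\Longrightarrow\quad\big(x>x_0\iff u>u_*/2\big).\tag{4}$$

Otherwise, take counterexamples with $\gamma\to0$. They are bounded, because $F_p\ge\lambda x^2+p\mu u$. So they accumulate at a minimizer of $F_{p_*}$, near which the equivalence holds.

Let $G_T$ be the event that $|\hat p-p_*|\le\gamma$ and $X_T\le\gamma p_*/10$. For $\delta\le\gamma/2$, the inequalities of Hoeffding and Markov give the required bound on $\Pr(G_T^c)$.

Call an active task *sound* if its summand in (2) is at most $\gamma$. On $G_T\cap G_{T'}$, at least $p_*T/2$ of the first $T$ tasks are active. At most $p_*T/10$ are unsound at time $T$, and at most $p_*T/5$ at time $T'$. If $\eta\le p_*/10$, some active task is sound at both times and is not revisited in between. By (4), its code determines the side of both libraries.

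*Property 2.* The Kullback–Leibler divergence between the two laws of $S$ tasks is $O(S\delta^2)$. Pinsker's inequality gives the claim for small $\eta$.

*Property 3.* We use the identity

$$F_p(x,u)=\frac p{p_*}F_{p_*}(x,u)+\Big(1-\frac p{p_*}\Big)\lambda x^2.\tag{5}$$

If $p<p_*$ and $x>x_0$, it gives $F_p(x,u)\ge F_p(0,0)+(p_*-p)\lambda x_0^2$.

If $p>p_*$ and $x\le x_0$, then $(R-xu)_+^2+\mu u\ge R^2-2Rxu+\mu u\ge R^2$. In this case $F_p(x,u)\ge pR^2\ge F_p(x_*,u_*)+(p-p_*)\lambda x_0^2$.

By Chebyshev's inequality, $\hat p$ at time $U$ is within $\delta/2$ of its mean except with probability $1/(U\delta^2)$. On that event, (2) shows that the wrong side forces $X_U\ge\lambda x_0^2\delta/2$. Markov's inequality gives property 3, and part (A) follows.

For part (B), let $\hat{\mathbf L}_n$ minimize $g_n$, and use Lasso codes. Comparison with zero gives $\|\hat{\mathbf L}_n\|_F\le R/\sqrt\lambda$ and $\|\mathbf s\|_1\le R^2/\mu$. This is enough for the first property in Lemma 2.

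For the second, we use a standard fact (van der Vaart, 2000, Example 19.7 and Corollary 19.35). Consider uniformly bounded functions that are indexed by a bounded Euclidean set and are uniformly Lipschitz in the index. The expected supremum deviation of their $n$-sample averages from their means is $O(n^{-1/2})$, uniformly over distributions. This applies to $\mathbf L\mapsto\min_{\mathbf s}(q_t(\mathbf L\mathbf s)+\mu\|\mathbf s\|_1)$ on the ball $\|\mathbf L\|_F\le R/\sqrt\lambda$. Taking the supremum over that ball,

$$\mathbb E\big[g_T(\hat{\mathbf L}_n)-\min g_T\big]\le2\,\mathbb E\sup|g_T-g_n|=O(n^{-1/2}).$$

Lemma 2 applies with $b=2$. ■

The hypothesis $R^4>4\lambda\mu^2$ excludes only a trivial case. A model of norm $v$ improves on the zero model by at most $R^2-(R-v)_+^2$. When $p_*\ge1$, (3) and (5) give $F_1\ge R^2$, so the zero library is always optimal.

The hard distributions satisfy ELLA's compact support assumption. For $K=1$ they also satisfy its eigenvalue assumption, since a nonzero Lasso code forces $\|\mathbf L\|\ge\mu/(2R)$.

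### 3.5. Limits for Noiseless Tasks

The barrier in Proposition 1 comes from the regularizers. We next construct one from prediction loss alone. It survives until the library can hold two complete solutions.

Let $d\ge2k$ and $K<2k$. For $i\le k<j\le2k$ and $\sigma=\pm1$, the *line task* $(i,j,\sigma)$ has loss

$$q(\mathbf w)=\tfrac12(w_i+\sigma w_j-1)^2+\sum_{l\ne i,j}w_l^2 .$$

This is the squared distance to the line through $\mathbf e_i$ and $\sigma\mathbf e_j$. Its matrix $\mathbf D$ is an orthogonal projection of rank $d-1$, and we take $\boldsymbol\theta=(\mathbf e_i+\sigma\mathbf e_j)/2$. All $2k^2$ line tasks can be solved within the span of $\mathbf e_1,\dots,\mathbf e_k$, and also within the span of $\mathbf e_{k+1},\dots,\mathbf e_{2k}$.

Since $K<2k$, every library has a *normal*: a vector $\mathbf h$ supported on the first $2k$ coordinates, with $\mathbf h^\top\mathbf L=\mathbf 0$ and $\|\mathbf h\|_\infty=1$. Give $\mathbf L$ side $+$ if some normal has $|h_j|=1$ for some $j>k$. Otherwise give it side $-$, in which case some normal has $|h_i|=1$ for some $i\le k$.

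Put $\gamma=1/(8\sqrt{2k})$. A model *fits* a task if its loss is at most $\gamma^2$.

**Lemma 3:** If one family of codes $\mathbf s_{ij\sigma}$ fits all line tasks under both $\mathbf L$ and $\mathbf L'$, then these libraries have the same side.

**Proof:** Consider any library under which the codes fit. For the model $\mathbf w$ of task $(i,j,\sigma)$, put

$$\alpha_\sigma=w_i+\sigma w_j,\qquad\zeta_\sigma=w_i-\sigma w_j .$$

Then $\alpha_\sigma\ge1-\sqrt2\gamma\ge7/8$. Define a $k\times k$ matrix by $\Delta_{ij}=\zeta_++\zeta_-$. With the codes fixed, this matrix is linear in the library.

Suppose the side is $+$. Changing sign if necessary, take a normal with $h_j=1$ for some $j>k$, and fix any $i\le k$. Since $\mathbf h^\top\mathbf w=0$, we have $|h_iw_i+w_j|\le\sqrt{2k}\,\gamma=1/8$. Also,

$$2\sigma(h_iw_i+w_j)=(1+\sigma h_i)\alpha_\sigma-(1-\sigma h_i)\zeta_\sigma .$$

It follows that

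$$(1-\sigma h_i)\zeta_\sigma\ge(1+\sigma h_i)\alpha_\sigma-\tfrac14 .$$

For a sign with $\sigma h_i=|h_i|$, this forces $\zeta_\sigma\ge5/8$. For the opposite sign, it forces $\zeta_\sigma\ge-1/4$. So $\Delta_{ij}>0$ for every $i$, and $\Delta$ has a strictly positive column.

If the side is $-$, take a normal with $h_i=1$ for some $i\le k$. Now

$$2(w_i+h_jw_j)=(1+\sigma h_j)\alpha_\sigma+(1-\sigma h_j)\zeta_\sigma .$$

The same argument, applied to $-\zeta_\sigma$, shows that $\Delta$ has a strictly negative row.

A strictly positive column and a strictly negative row cannot coexist, and each is an open condition. By convexity of the losses, the codes fit under every library on the segment from $\mathbf L$ to $\mathbf L'$. The segment is connected, so the side is constant along it. ■

**Proposition 2:** In setting B with $d\ge2k$:

A. If $K<2k$, every attainable rate satisfies $(C_1)$.

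B. If $K\ge k$, every regular rate satisfying $(C_b)$ for some $b>1$ is attainable, without revisits if $a=0$.

C. If $K\ge2k$, expected error $O(T^{-1/2}\log T)$ is possible without revisits, and $O(T^{-1}\log T)$ is possible with one revisit per step.

**Proof:** For part (A), let $P_\delta^\pm$ draw a uniformly random line task with probability $1-\delta$, where $\delta\le1/2$. Otherwise it draws a *rare* task, with $\mathbf D=\mathbf I$ and $\boldsymbol\theta=\mathbf e_l$. The index $l$ is uniform on $\{1,\dots,k\}$ under $P^+_\delta$ and on $\{k+1,\dots,2k\}$ under $P^-_\delta$. Both distributions belong to setting B. We apply Lemma 1 with $b=1$.

*Property 1.* Let $G_T$ be the event that every line task has occurred at least $T/(8k^2)$ times and that $X_T\le\gamma^2/(40k^2)$. The inequalities of Hoeffding and Markov bound $\Pr(G_T^c)$. On $G_T\cap G_{T'}$, at most $3T/(40k^2)$ tasks are unfit at one or both of the two times. If $\eta\le1/(40k^2)$, every line task has a copy that is fit at both times with an unchanged code. Lemma 3 then applies.

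*Property 2.* The total variation distance is at most $S\delta$.

*Property 3.* A library on the wrong side has a normal with $|h_l|=1$ for one of the rare indices $l$. Every model in its span therefore has loss at least $1/\|\mathbf h\|^2\ge1/(2k)$ on that rare task. By Chebyshev's inequality, all $k$ rare tasks occur at least $U\delta/(2k)$ times, except with probability $4k^2/(U\delta)$. On that event, the wrong side forces $X_U\ge\delta/(4k^2)$. Markov's inequality completes part (A).

For part (B), take a $1/n$-net of the operator-norm unit ball of $d\times k$ matrices, with at most $(3n)^{dk}$ elements. Code a task by minimizing $q_t(\mathbf L\mathbf s)$ over $\|\mathbf s\|_2\le1$. All losses are then at most 4, even with stale codes.

Some net element is within $1/n$ of an orthonormal basis of the hidden subspace, so it has loss at most $n^{-2}$ almost surely. Let $\hat{\mathbf L}_n$ be the first net element with loss at most $n^{-2}$ on each of the first $n$ tasks. Let $f$ be its probability of a larger loss on a fresh task. A union bound gives $\Pr(f>y)\le(3n)^{dk}e^{-ny}$, and hence

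$$\mathbb Ef\le\frac{1+dk\log(3n)}{n}.$$

So every task, whether among the first $n$ or not, has expected loss $O(\log(2n)/n)$ when coded against $\hat{\mathbf L}_n$. Lemma 2 applies for every $b>1$.

For part (C), use two blocks of $k$ columns, and support each code on one block. Without revisits, put $n_i=2^{2^i}$, and give the first $n_0$ tasks the zero code. After task $n_i$, overwrite the older block with $\hat{\mathbf L}_{n_i}$, and code the following tasks against it. For $i\ge1$ and $n_i\le T<n_{i+1}$, the expected total loss is at most

$$4n_{i-1}+O(\log T)\Big(\frac{n_i}{n_{i-1}}+\frac T{n_i}\Big)=O(\sqrt T\log T).$$

With one revisit per step, write $\hat{\mathbf L}_{2^i}$ into the unused block at step $2^i$. Code new tasks against it, and move one old task to it per step. This frees the other block before step $2^{i+1}$. At time $T$, every task uses some $\hat{\mathbf L}_n$ with $n\ge T/4$, which gives the claim. ■

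Singular Hessians are necessary for part (A). With invertible Hessians, each task reveals a vector of the hidden subspace, and appending new directions gives zero error at width $k$. Our construction shows that one null direction per task is enough to create the barrier.

### 3.6. Limits for Arbitrary Task Order

We now drop the i.i.d. assumption and the norm bounds. A task sequence has *rank one* if there is a nonzero vector such that every task has a multiple of it as a zero-loss model. A learner is *exact* if, on every finite rank-one sequence fixed in advance, it almost surely has zero loss on all tasks seen, at every step.

For the lower bound, identify $\mathbb R^d$ with the polynomials of degree less than $d$. A library is then a row $\mathbf L(\cdot)$ of $K$ polynomials.

**Lemma 4:** Let $N=Kd$. Fix distinct reals $x_1,\dots,x_N$ and codes $\mathbf s_1,\dots,\mathbf s_N\in\mathbb R^K$. Only finitely many $z$ admit a library with

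$$\mathbf L(x_l)\mathbf s_l=1\quad\text{and}\quad\mathbf L(z)\mathbf s_l=0\qquad\text{for all }l .$$

**Proof:** Restricting libraries to the span of the codes can only reduce the width. So we may assume that the codes span, and the second condition becomes $\mathbf L(z)=\mathbf 0$. The solutions of the first condition, if there are any, form an affine space $\mathbf L_0+\mathcal M$.

Let $\mathcal M(z)=\{\mathbf M(z):\mathbf M\in\mathcal M\}$, and let $\nu$ be its largest dimension over $z$. The dimension equals $\nu$ away from the roots of a nonzero minor of degree at most $K(d-1)<N$. It therefore equals $\nu$ at some $x_l$.

Every element of $\mathcal M(x_l)$ annihilates $\mathbf s_l$, while $\mathbf L_0(x_l)$ does not. So $\mathbf L_0(z)$ and $\mathcal M(z)$ together span $\nu+1$ dimensions at $z=x_l$, and hence at all but finitely many $z$. At each such $z$ we have $\mathbf L_0(z)\notin\mathcal M(z)$, so no solution vanishes there. ■

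**Proposition 3:** Let $K\ge1$ and $r\ge0$. An exact randomized learner of width $K$ that revisits each task at most $r$ times exists if and only if $d<\binom{K+r+1}{K}$.

**Proof:** Put $B(K,r)=\binom{K+r+1}{K}-1$. Then $B(0,r)=B(K,-1)=0$, and

$$B(K,r)=B(K,r-1)+1+B(K-1,r).\tag{6}$$

*Sufficiency.* Tasks with $\mathbf D^{(t)}\boldsymbol\theta^{(t)}=\mathbf 0$ receive the zero code and are ignored. A multiple of $\mathbf u$ solves any other task exactly when $\mathbf D^{(t)}\mathbf u$ is a nonzero multiple of $\mathbf D^{(t)}\boldsymbol\theta^{(t)}$.

Maintain the subspace of vectors $\mathbf u$ with $\mathbf D^{(t)}\mathbf u\in\operatorname{span}(\mathbf D^{(t)}\boldsymbol\theta^{(t)})$ for all tasks seen. It only shrinks, and it contains the hidden vector. Time therefore splits into at most $d$ *epochs* on which it is constant. At the start of epoch $j$, draw a standard Gaussian vector $\mathbf u_j$ in the current subspace. No $\mathbf D^{(t)}$ vanishes on the hidden vector, so almost surely multiples of $\mathbf u_j$ solve all tasks of epochs $1,\dots,j$.

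The following recursive schedule handles $B(K,r)$ consecutive epochs.

1. Run the schedule for $(K,r-1)$.
2. At the start of the next epoch $j$, store $\mathbf u_j$ in one column. Recode the tasks from step 1 against it, and code the tasks of epoch $j$ against it too.
3. Leave that column and those tasks alone. Run the schedule for $(K-1,r)$ on the other columns and the later epochs.

Each task is revisited at most $r$ times, and (6) counts the epochs.

*Necessity.* Draw $z_1,\dots,z_{d-1}$ independently and uniformly from $(0,1)$, and let $N=Kd$. Phase $j\in\{1,\dots,d\}$ presents tasks $(j,x)$ for $x=1,\dots,Nd^2$, with losses

$$(w(x)-1)^2+\sum_{i<j}w(z_i)^2 .$$

Each task is given with its minimum-norm solution as $\boldsymbol\theta$, so $z_j$ is not revealed before phase $j+1$. Multiples of $\prod_i(\,\cdot-z_i)$ solve all the tasks, so the sequence has rank one.

For $j\le\tau$, let $\rho_\tau(j,x)$ be the last phase up to $\tau$ in which the code of $(j,x)$ was set or changed. Let $\rho_\tau(j)$ be the $N$th smallest of these values over $x$. A *chain at $\tau$* is a sequence $j_1<\dots<j_p\le\tau$ with $\rho_\tau(j_i)<j_{i+1}$ for all $i<p$.

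Almost surely, no chain has length $K+1$. To see this, take any $N$ tasks of one phase and their codes at the end of any phase $y<d$ by which they have arrived. These codes are independent of $z_y$. So $z_y$ almost surely avoids the finite set in Lemma 4, simultaneously for all of the finitely many such choices.

Now suppose there is a chain of length $K+1$ at $\tau$. For each $i\le K$, some $N$ tasks of phase $j_i$ have kept their codes since the end of phase $j_{i+1}-1$. At the end of phase $\tau$, one of them therefore has a model $w_i$ with $w_i(z_{j_{i+1}-1})\ne0$. Let $w_{K+1}\ne0$ be the model of any task of phase $j_{K+1}$. Exactness forces $w_l(z_{j_{i+1}-1})=0$ for all $l>i$. So $w_1,\dots,w_{K+1}$ are linearly independent, which is impossible at width $K$.

For each pair $(j,\tau)$, fewer than $N$ values of $x$ have $\rho_\tau(j,x)<\rho_\tau(j)$. Hence some $x$ has $\rho_\tau(j,x)\ge\rho_\tau(j)$ for all pairs. Fix this $x$, and from now on define chains using $\rho_\tau(\cdot,x)$. There is still no chain of length $K+1$.

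It remains to count. Let $\mathcal J\subseteq\{1,\dots,h\}$ contain no chain of length $K+1$ at any $\tau\le h$. Suppose each task $(j,x)$ with $j\in\mathcal J$ is revisited at most $r$ times through phase $h$. We show by induction that $|\mathcal J|\le B(K,r)$. If $K=0$ or $r=-1$, then $\mathcal J$ is empty. Otherwise, for nonempty $\mathcal J$, let $t=\min_{j\in\mathcal J}\rho_h(j,x)$, attained at $j_*$.

- Every member below $t$ is revisited in phase $t$ or later. It thus has at most $r-1$ revisits through phase $t-1$, so there are at most $B(K,r-1)$ such members.
- Every chain among the members above $t$ can be extended by placing $j_*$ in front. So there are at most $B(K-1,r)$ such members.
- At most one member equals $t$.

Equation (6) completes the induction. Taking $h=d$ and $\mathcal J=\{1,\dots,d\}$ gives $d\le B(K,r)$. ■

## 4. Evaluation of the Bounds

We now translate $(C_b)$ into explicit rates.

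For $a=0$, the condition fails whenever $\int^\infty\pi(x)\,dx/x$ converges. Integration shows that it holds for $1/\log T$ and for $1/(\log T\log\log T)$. These two rates are therefore attainable without revisits in setting A, and in setting B with $d\ge2k$ and $k\le K<2k$. In both cases, the slightly faster rate $1/(\log T\,(\log\log T)^2)$ is unattainable with any bounded number of revisits per step.

For $0<ab<1$ and $\pi(T)=1/\log T$, the integral tends to $\log(1/(ab))>0$. If instead $\pi(T)=o(1/\log T)$, it tends to zero. Any error bound that is $o(T^{-a}/\log T)$ is dominated by a rate of this second kind.

*Table 1. Worst-case expected error, with $d\ge2k$ in setting B. An entry $T^{-a}/\log T$ means that this order is attainable and that no little-$o$ improvement is.*

| Setting | Width | Revisits at step $T$ | Error |
|---|---|---|---|
| A | any | none, or $O(1)$ | $(\log T)^{-1+o(1)}$ |
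| A | any | $O(T^a)$, $0<a<1/2$ | $T^{-a}/\log T$ |
| B | $k\le K<2k$ | none, or $O(1)$ | $(\log T)^{-1+o(1)}$ |
| B | $k\le K<2k$ | $O(T^a)$, $0<a<1$ | $T^{-a}/\log T$ |
| B | $K\ge2k$ | none | $O(T^{-1/2}\log T)$ |
| B | $K\ge2k$ | one | $O(T^{-1}\log T)$ |

These lower bounds concern guarantees that hold uniformly over distributions and at all large times. They do not say that every fixed distribution is hard. They compare with the global batch optimum, which alternating minimization need not find. They also limit revisits per step rather than on average. In setting A, recoding all tasks whenever $T$ doubles gives $O(T^{-1/2})$ by the proof of Proposition 1(B).

For exact fit in arbitrary order, Proposition 3 shows that a learner without revisits needs all $d$ components, although one suffices in batch. One revisit per task reduces this to about $\sqrt{2d}$. Logarithmically many revisits per task allow logarithmic width. We do not claim this trade-off for approximate fit.

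## 5. Conclusion

We have determined how far ELLA's asymptotic guarantees can be strengthened while old codes are left mostly untouched. With an unknown horizon and boundedly many revisits per step, no library update closes the worst-case gap to the batch optimum substantially faster than $1/\log T$. For noiseless prediction, a complete second copy of the library removes this barrier, and one component fewer does not. Two questions remain open: the optimal rate without revisits at widths $2k$ and above, and the analogue of the binomial trade-off for tasks that share more than one direction.
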